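# Stochastic Nonlinear Model Predictive Control with Gaussian Mixture Minorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon, chance-constrained control of nonlinear systems whose additive noise is a Gaussian mixture with a common covariance. We propagate a Gaussian mixture of mass less than one that lies pointwise below the true state density. Every feasible point of the resulting program satisfies the true chance constraints, for any number of components and with no tightening parameter.

For dynamics of linear growth and costs of quadratic type, possibly discontinuous, $O(\log^n(1/\delta))$ components in dimension $n$ suffice to come within $O(\delta\log(1/\delta))$ of the best cost attainable with risk margin $\delta$. The quantization scheme of Prattis, Laurenti and Dabiri needs $\Omega(\delta^{-n})$ components in the worst case to resolve probabilities to within $\delta$. Our size bound is explicit in the dimension, the horizon and the growth rate. For a family of linear systems and small $\delta$, its $n$-th root is optimal up to a universal constant, among mixtures that approximate all affine constraints and have a common covariance no larger than that of the noise components. The mixture weights involve Gaussian integrals, for which we give certified evaluation rules under Lipschitz or analyticity assumptions. All guarantees are open-loop.

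## I. INTRODUCTION

A controller exposed to unbounded disturbances cannot exclude constraint violations, but it can keep their probability small. Stochastic Model Predictive Control does so by repeatedly minimizing an expected cost under chance constraints [2]. For nonlinear systems the predicted distributions have to be approximated. The approximation error must then be small compared with the admissible risk, so the price of high accuracy matters.

Standard methods with guarantees have a size that grows polynomially in the inverse accuracy or inverse risk. This is the case for scenario methods [3], for gridding with a tightening proportional to the mesh width [4], and for the feature approximations analyzed in [5]. Gaussian mixtures were used for Stochastic Nonlinear MPC (SNMPC) in [6]. Error bounds for mixture propagation were later obtained in total variation [7] and in Wasserstein distance [8].

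The closest work is that of Prattis, Laurenti and Dabiri [1]. Their Theorem 1 assumes Lipschitz dynamics, affine constraints and quadratic costs. It states that, if the risk levels are tightened by $\delta$, their reformulation is safe once the number of components exceeds an unspecified threshold. The proof requires a Wasserstein error of order $\delta^2$, which corresponds to about $\delta^{-2n}$ components at the usual quantization rate. The theorem also states a suboptimality bound, but this bound omits the cost of tightening (see Example 1).

We strengthen this theorem by changing the propagation scheme. Some change is necessary, because the scheme of [1] needs polynomially many components (Remark 2). Our mixture is a *minorant* of the true distribution, so its missing mass is an exact and computable error.

Several ingredients are known. Factorizing a Gaussian transition density over a grid was proposed for filtering in [9], and our weight recursion has the form of the prediction step in [10]. The accuracy of lattice sums of Gaussians is classical in approximation theory, cryptography and coding [11]–[13]. Lost mass serves as an error certificate in the finite state projection method [14]. Ma, Wu and Yang [15] found the logarithmic number of components needed for a fixed univariate mixture, and our lower bound adapts their trigonometric moment argument. The contributions of this paper are:

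- a reformulation that is safe at every mixture size, for Borel dynamics and constraints;
- under linear growth of the dynamics and a quadratic-type condition on the costs, a certified cost bound and a suboptimality guarantee with an explicit polylogarithmic size, which depends only on the growth constants of the policy used for comparison (Theorem 1);
- when these constants are uniform over the policies, a gap $O(\exp(-cM^{1/n}))$ to the true optimum with $M$ components, for almost every feasible shift of the risk levels and without a constraint qualification (Corollary 1);
- a lower bound for mixtures with a common covariance no larger than that of the noise components, which for a linear family and small $\delta$ matches the size bound jointly in dimension, horizon, growth rate and accuracy (Theorem 2).

## II. PRELIMINARIES

We write $\phi_v$ for the density of $\mathcal N(0,vI)$ on $\mathbb R^n$, $\Phi$ for the standard normal CDF, and $B_R$ for the closed Euclidean ball of radius $R$ about the origin. For real random variables, $X\le_{\rm st}Y$ means that $\mathbb P(X>s)\le\mathbb P(Y>s)$ for all $s$.

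Let $\xi\sim\mathcal N(0,I)$. By Anderson's inequality [17], $\mathbb P(\|y+\xi\|>s)$ is a nondecreasing function of $\|y\|$. Gaussian concentration [18] gives
$$\mathbb P\big(\|\xi\|>\sqrt n+\sqrt{2u}\big)\le e^{-u},\qquad u\ge0.\tag{1}$$

A lattice $\mathcal L\subset\mathbb R^n$ of covolume $\kappa$ has the dual $\mathcal L^*=\{\omega:\omega^Tc\in2\pi\mathbb Z\ \forall c\in\mathcal L\}$, of covolume $(2\pi)^n/\kappa$. We call $\mathcal L$ *$\tau$-flat* if $\sum_{\omega\in\mathcal L^*\setminus\{0\}}e^{-\|\omega\|^2/8}\le\tau$. Poisson summation reads
$$\kappa\sum_{c\in\mathcal L}\phi_v(c-y)=\sum_{\omega\in\mathcal L^*}e^{-v\|\omega\|^2/2}\cos(\omega^Ty).$$
A $\tau$-flat lattice therefore satisfies
$$\Big|\kappa\sum_{c\in\mathcal L}\phi_v(c-y)-1\Big|\le\tau\qquad\text{for all }y\in\mathbb R^n,\ v\ge\tfrac14.\tag{2}$$

We use the Minkowski–Hlawka theorem [16] in the following form: for every $r>0$, some lattice has minimum distance at least $r$ and covolume at most $\operatorname{vol}(B_r)$. Recall also that $\operatorname{vol}(B_r)\le(2\pi er^2/n)^{n/2}$.

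## III. PROBLEM FORMULATION

Consider the system $x_{t+1}=f(x_t,u_t)+\eta_t$, with measured state $x_t\in\mathbb R^n$ and i.i.d. disturbances.

**Assumption 1.** The disturbance has law $\sum_{j=1}^{m_\eta}w_\eta^{(j)}\mathcal N(\mu_\eta^{(j)},\Sigma_\eta)$ with $\Sigma_\eta\succ0$.

After the change of coordinates $x\mapsto\Sigma_\eta^{-1/2}x$ we have $\Sigma_\eta=I$. All norms and constants refer to these coordinates.

As in [1], the input is given by a policy $\pi(x,\vartheta)$ with parameter $\vartheta\in\Theta\subseteq\mathbb R^{n_\theta}$, and $f_\pi(x,\vartheta)=f(x,\pi(x,\vartheta))$. We fix the current time and call the measured state $x_0$. A sequence $\theta=(\theta_0,\dots,\theta_{N-1})\in\Theta^N$ generates predicted states $x_k$ with laws $P_k$ and, for $k\ge1$, densities $p_k$. The transition density is
$$T_k(x,z)=\sum_jw_\eta^{(j)}\phi_1\big(z-y_{k,j}(x)\big),\qquad y_{k,j}(x)=f_\pi(x,\theta_k)+\mu_\eta^{(j)}.$$
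The costs $\ell_k(x)$ and constraint functions $h_k(x)$, $k=1,\dots,N$, may depend on $\theta_k$ when $k<N$. We suppress this dependence. All functions are Borel.

**Problem 1 (SNMPC).** Given $\epsilon_1,\dots,\epsilon_N\in(0,1)$, minimize $J(\theta)=\sum_{k=1}^N\mathbb E[\ell_k(x_k)]$ over $\theta\in\Theta^N$, subject to $P_k(h_k\le0)\ge1-\epsilon_k$ for $k=1,\dots,N$.

We say that $\theta$ has *margin* $s$ if $P_k(h_k\le0)\ge1-\epsilon_k+s$ for every $k$. Let $V(s)$ be the infimum of $J$ over such $\theta$. Then $V$ is nondecreasing, $V(0)$ is the optimal value, and $V(0^+)=\lim_{s\downarrow0}V(s)$ is the infimum over strictly feasible sequences.

**Assumption 2.** For each $\theta$ we know reference points $\bar x_0,\dots,\bar x_N$ and numbers $L,D,D_0,q\ge0$ such that $\|x_0-\bar x_0\|\le D_0$ and, for all $x,x',j,k$,
$$\|y_{k,j}(x)-\bar x_{k+1}\|\le L\|x-\bar x_k\|+D,\tag{3}$$
$$0\le\ell_k(x)\le2\ell_k(x')+q\,(1+\|x-x'\|^2).\tag{4}$$
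All of these quantities may depend on $\theta$. The assumption holds *uniformly* if $L,D,D_0,q$ do not.

**Remark 1.** The hypotheses of [1, Thm. 1] imply Assumption 2 uniformly, even for unbounded $\Theta$. If $f_\pi$ is $L$-Lipschitz in $x$, take $\bar x_0=x_0$, $\bar x_{k+1}=f_\pi(\bar x_k,\theta_k)$, $D_0=0$ and $D=\max_j\|\mu_\eta^{(j)}\|$. Nonnegative quadratic costs with matrices $Q_k$ satisfy (4) with $q=2\max_k\|Q_k\|$. Discontinuous dynamics of linear growth are covered by taking $\bar x_k=0$. Bounded nonnegative Borel terms may also be added to the costs.

## IV. FORMAL UNCERTAINTY PROPAGATION WITH MIXTURE MINORANTS

### A. One-sided Gaussian mixture propagation

Let $\mathcal L$ be $\tau$-flat and put $\alpha=\kappa/(1+\tau)$. Completing the square gives
$$\phi_{1/2}(\mu-y)\,\phi_{1/2}(z-\mu)=\phi_1(z-y)\,\phi_{1/4}\big(\mu-\tfrac{y+z}2\big).$$
Together with (2), this shows that for all $\bar x,y,z\in\mathbb R^n$,
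$$\alpha\sum_{\mu\in\bar x+\mathcal L}\phi_{1/2}(\mu-y)\,\phi_{1/2}(z-\mu)\le\phi_1(z-y).\tag{5}$$

Choose a finite set $\mathcal C=\{c^{(1)},\dots,c^{(M)}\}\subset\mathcal L$ and the means $\mu_k^{(l)}=\bar x_k+c^{(l)}$. Define
$$\psi_k^{(l)}(x)=\alpha\sum_jw_\eta^{(j)}\phi_{1/2}\big(\mu_{k+1}^{(l)}-y_{k,j}(x)\big),\qquad [A_k]_{li}=\int\psi_k^{(l)}(x)\,\phi_{1/2}(x-\mu_k^{(i)})\,dx.\tag{6}$$

These integrals need not be computed exactly. We allow any matrices with $0\le\underline A_k\le A_k$ entrywise, and call the largest column sum of the differences $A_k-\underline A_k$ the *loss* $\gamma$. The weights and mixtures are
$$w_1=\psi_0(x_0),\qquad w_{k+1}=\underline A_kw_k,\qquad \hat P_k=\sum_{l=1}^Mw_k^{(l)}\mathcal N\big(\mu_k^{(l)},\tfrac12I\big).\tag{7}$$
Let $\hat p_k$ be the density of $\hat P_k$, and let $\beta_k=1-\sum_lw_k^{(l)}$ be its missing mass.

**Proposition 1 (Minorant property).** *Under Assumption 1, $\hat p_k(z)<p_k(z)$ for all $\theta$, $z$ and $k\ge1$. Hence $P_k-\hat P_k$ is a positive measure of mass $\beta_k\in(0,1]$. If $\mathcal C=\mathcal L\cap B_R$, then*
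$$\beta_k\le k(2\tau+\gamma)+2\sum_{i=1}^k\mathbb P(\|x_i-\bar x_i\|>R).\tag{8}$$

*Proof.* Let $\hat P_0=P_0$ be the point mass at $x_0$, and let $\beta_0=0$. Since $\mathcal C$ omits positive terms of (5),
$$\sum_l\psi_k^{(l)}(x)\,\phi_{1/2}(z-\mu_{k+1}^{(l)})<T_k(x,z).\tag{9}$$
If $\hat P_k\le P_k$, then $w_{k+1}\le\int\psi_k\,d\hat P_k\le\int\psi_k\,dP_k$ entrywise. Integrating (9) against $P_k$ gives $\hat p_{k+1}<p_{k+1}$. The first claim follows by induction.

Put $\sigma_k=\sum_l\psi_k^{(l)}$. Integrating (9) in $z$ shows that $\sigma_k\le1$. Therefore
$$\beta_{k+1}\le\beta_k+\gamma+\int(1-\sigma_k)\,d\hat P_k\le\beta_k+\gamma+\int(1-\sigma_k)\,dP_k.\tag{10}$$

If the sum defining $\sigma_k$ ran over the whole lattice, it would be at least $(1-\tau)/(1+\tau)\ge1-2\tau$ by (2). Each omitted mean $\mu$ lies outside the ball $\bar x_{k+1}+B_R$. Some half-space with $\mu$ on its boundary misses this ball, so $\mathcal N(\mu,\frac12I)$ has mass at least $\frac12$ outside it. Integrating (5) over the complement of the ball thus bounds the omitted terms and gives
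$$1-\sigma_k(x)\le2\tau+2\int_{\|z-\bar x_{k+1}\|>R}T_k(x,z)\,dz.$$
Substituting this in (10) and summing proves (8). ∎

### B. Efficient selection of the means

It remains to choose the radius and the lattice. With the constants of Assumption 2, set
$$S_0=0,\qquad S_{k+1}^2=L^2S_k^2+1,\qquad D_{k+1}=LD_k+D.$$
Thus $S_k^2=1+L^2+\dots+L^{2(k-1)}$, which is nondecreasing in $k$.

**Lemma 1 (Spread of the state).** *Under Assumptions 1 and 2, $\|x_k-\bar x_k\|\le_{\rm st}D_k+S_k\|\xi\|$ for $k=0,\dots,N$.*

*Proof.* The case $k=0$ is part of Assumption 2. Suppose the claim holds for $k$, and fix $s$. The function $g(\|y\|)=\mathbb P(\|y+\xi\|>s)$ is nondecreasing. Let $\xi'$ be an independent copy of $\xi$. Condition on $x_k$ and on the noise component, then apply (3) and the induction hypothesis:
$$\begin{aligned}\mathbb P(\|x_{k+1}-\bar x_{k+1}\|>s)&\le\mathbb E\,g(L\|x_k-\bar x_k\|+D)\\&\le\mathbb E\,g(D_{k+1}+LS_k\|\xi'\|)\\&=\mathbb P\Big(\Big\|D_{k+1}\tfrac{\xi'}{\|\xi'\|}+LS_k\xi'+\xi\Big\|>s\Big).\end{aligned}$$
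The vector $LS_k\xi'+\xi$ has the law of $S_{k+1}\xi$, so the triangle inequality completes the step. ∎

**Lemma 2 (Flat lattices with few points).** *For every $\Lambda\ge2$ there is an $e^{-\Lambda}$-flat lattice $\mathcal L$ such that, for all $R\ge\sqrt n$,*
$$|\mathcal L\cap B_R|\le\big(13R\sqrt{n+\Lambda}/n\big)^n.$$

*Proof.* Let $r^2=8(2n+\Lambda)$. By Minkowski–Hlawka, choose $\mathcal L^*$ with minimum distance at least $r$ and covolume at most $(2\pi er^2/n)^{n/2}$. Its dual $\mathcal L$ has $1/\kappa\le(er^2/(2\pi n))^{n/2}$.

By packing balls of radius $r/2$, the shell $jr\le\|\omega\|<(j+1)r$, $j\ge1$, contains at most $(2j+3)^n\le5^{jn}$ points of $\mathcal L^*$. Since $5e^{-2}<0.7$,
$$\sum_{\omega\ne0}e^{-\|\omega\|^2/8}\le\sum_{j\ge1}\big(5^ne^{-2n-\Lambda}\big)^j\le\sum_{j\ge1}(0.7e^{-\Lambda})^j\le e^{-\Lambda}.$$

For $v=R^2/n$ we have $\phi_v\ge(2\pi eR^2/n)^{-n/2}$ on $B_R$. Hence (2) gives
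$$|\mathcal L\cap B_R|\le\frac{1+e^{-\Lambda}}{\kappa}\Big(\frac{2\pi eR^2}n\Big)^{n/2}\le(1+e^{-2})\Big(\frac{eRr}n\Big)^n.$$
Finally, $r\le4\sqrt{n+\Lambda}$ and $4e(1+e^{-2})<13$. ∎

For $n\le17<2\pi e$, the lattice $\mathcal L^*=r\mathbb Z^n$ meets both requirements. In these dimensions one can use the cubic grid $\mathcal L=(2\pi/r)\mathbb Z^n$.

## V. TRACTABLE SNMPC REFORMULATION

### A. Expected cost under the minorants

Define
$$\hat J(\theta)=\sum_{k=1}^N\sum_{l=1}^Mw_k^{(l)}\,\mathbb E\big[\ell_k(\mu_k^{(l)}+\xi/\sqrt2)\big].$$
For a quadratic cost with matrix $Q_k$, the expectation equals $\ell_k(\mu_k^{(l)})+\frac12\operatorname{Tr}Q_k$.

The optimizer must not profit from losing mass, so we charge for it. With $b_k=D_k+S_k\sqrt n$, let
$$G_k(\beta)=\beta\Big[2\ell_k(\bar x_k)+q\Big(1+2b_k^2+4S_k^2\log\frac e\beta\Big)\Big],\qquad \bar J(\theta)=\hat J(\theta)+\sum_{k=1}^NG_k(\beta_k),$$
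where the constants are those of $\theta$. Each $G_k$ is nondecreasing on $(0,1]$.

**Proposition 2 (Cost enclosure).** *Under Assumptions 1 and 2, $\hat J(\theta)\le J(\theta)\le\bar J(\theta)$ for every $\theta$.*

*Proof.* Let $\rho_k=P_k-\hat P_k$, so that $0\le\rho_k\le P_k$. Then $J-\hat J=\sum_k\int\ell_k\,d\rho_k\ge0$.

Since $(b_k+S_k\sqrt{2u})^2\le2b_k^2+4S_k^2u$, Lemma 1 and (1) give
$$\rho_k\big(\|x-\bar x_k\|^2>2b_k^2+4S_k^2u\big)\le\min\{\beta_k,e^{-u}\}.$$
Integrating over $u\ge0$ yields
$$\int\|x-\bar x_k\|^2\,d\rho_k\le\beta_k\big(2b_k^2+4S_k^2\log(e/\beta_k)\big).$$
Now (4) with $x'=\bar x_k$ gives $\int\ell_k\,d\rho_k\le G_k(\beta_k)$. ∎

### B. Chance constraints under the minorants

The satisfaction probability under the mixture is linear in the weights:
$$\hat P_k(h_k\le0)=\sum_{l=1}^Mw_k^{(l)}H_k^{(l)},\qquad H_k^{(l)}=\mathbb P\big(h_k(\mu_k^{(l)}+\xi/\sqrt2)\le0\big).$$
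For affine $h_k$ with gradient $a_k\ne0$, we have $H_k^{(l)}=\Phi(-\sqrt2\,h_k(\mu_k^{(l)})/\|a_k\|)$. For other constraints $H_k^{(l)}$ is a single Gaussian integral, which we do not linearize.

**Proposition 3 (Constraint guarantees).** *Under Assumption 1, for every Borel $h_k$,*
$$0\le P_k(h_k\le0)-\hat P_k(h_k\le0)\le\beta_k.$$
*The first inequality is strict if $\hat P_k(h_k\le0)>0$.*

*Proof.* By Proposition 1, $P_k-\hat P_k$ has mass $\beta_k$ and an everywhere positive density. A set of positive $\hat P_k$-measure has positive Lebesgue measure. ∎

### C. Resulting optimization problem

We replace Problem 1 with the following program, which keeps the original risk levels:
$$\begin{aligned}\min_{\theta\in\Theta^N,\;w_1,\dots,w_N}\quad&\bar J(\theta)\\ \text{s.t.}\quad&w_1=\psi_0(x_0),\\&w_{k+1}=\underline A_kw_k,&&k=1,\dots,N-1,\\&\textstyle\sum_lw_k^{(l)}H_k^{(l)}\ge1-\epsilon_k,&&k=1,\dots,N.\end{aligned}\tag{11}$$

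**Theorem 1 (Correctness and optimality guarantees).** *Let Assumptions 1 and 2 hold.*

*(i) For any $\tau$-flat lattice, any finite $\mathcal C$ and any loss, every feasible point $\theta$ of (11) is strictly feasible for Problem 1 and satisfies $J(\theta)\le\bar J(\theta)$. The feasibility statement does not need Assumption 2.*

*(ii) Fix $\delta\in(0,1)$, $S\ge1$ and $\bar D\ge0$, and put*
$$\Lambda=\log(8N/\delta),\qquad R=\bar D+S\big(\sqrt n+\sqrt{2\Lambda}\big).$$
*Use the lattice of Lemma 2 with $\tau=e^{-\Lambda}$, the set $\mathcal C=\mathcal L\cap B_R$, and matrices with loss $\gamma\le4e^{-\Lambda}$. Then*
$$M\le\bar M:=\Big[23\Big(S+\frac{\bar D}{\sqrt{n+\Lambda}}\Big)\Big(1+\frac\Lambda n\Big)\Big]^n.\tag{12}$$
*Let $\theta^\circ$ be any sequence with margin $\delta$ whose own constants satisfy $S_N\le S$ and $\max_kD_k\le\bar D$. Then $\theta^\circ$ is feasible for (11), it has $\beta_k\le\delta$ for all $k$, and, with $q=q(\theta^\circ)$,*
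$$\bar J(\theta^\circ)\le(1+4\delta)J(\theta^\circ)+7qNR^2\delta.\tag{13}$$
*The right-hand side therefore bounds $J(\tilde\theta)$ for every global minimizer $\tilde\theta$ of (11).*

*(iii) If Assumption 2 holds uniformly, take $S=S_N$ and $\bar D=\max_kD_k$ in (ii). Then the optimal value of (11), and hence the true cost of any global minimizer, is at most*
$$(1+4\delta)V(\delta)+7qNR^2\delta.\tag{14}$$

*Proof.* Part (i) follows from Propositions 2 and 3, since $1-\epsilon_k>0$.

For (ii), note that $\Lambda\ge\log8>2$ and $\sqrt n+\sqrt{2\Lambda}\le\sqrt{3(n+\Lambda)}$. Lemma 2 and $13\sqrt3<23$ then give (12).

Under $\theta^\circ$, Lemma 1 and (1) give $\mathbb P(\|x_k-\bar x_k\|>R)\le e^{-\Lambda}$ for every $k$. By (8),
$$\beta_k\le N(2+4+2)e^{-\Lambda}=\delta.$$
Proposition 3 and the margin of $\theta^\circ$ show that $\theta^\circ$ is feasible for (11).

Lemma 1 also gives $\mathbb E\|x_k-\bar x_k\|^2\le b_k^2$. Taking $x=\bar x_k$ in (4) and averaging over $x'\sim P_k$, we obtain
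$$\ell_k(\bar x_k)\le2\,\mathbb E[\ell_k(x_k)]+q(1+b_k^2).$$
Since $\log(e/\delta)\le\Lambda$, $b_k^2+S_k^2\Lambda\le R^2$ and $R\ge1$,
$$G_k(\beta_k)\le G_k(\delta)\le\delta\big[4\,\mathbb E[\ell_k(x_k)]+q(3+4b_k^2+4S_k^2\Lambda)\big]\le4\delta\,\mathbb E[\ell_k(x_k)]+7qR^2\delta.$$
Summing over $k$ and using $\hat J\le J$ proves (13). A minimizer satisfies $J(\tilde\theta)\le\bar J(\tilde\theta)\le\bar J(\theta^\circ)$.

In (iii), every sequence with margin $\delta$ qualifies as $\theta^\circ$. Taking the infimum in (13) gives (14). ∎

For a fixed problem, $\bar M=O(\log^n(1/\delta))$ and the last term of (14) is $O(\delta\log(1/\delta))$. A mixture that is too small can make (11) infeasible, but it cannot make it unsafe. Part (i) also applies to any feasible point returned by a local solver.

Part (ii) needs accuracy only at $\theta^\circ$. If that sequence has $L<1$, one can take $S=(1-L^2)^{-1/2}$ and $\bar D=D_0+D/(1-L)$. Then $\bar M=O(\log^n(N/\delta))$ as the horizon grows, even if $\Theta$ contains destabilizing feedback gains.

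The bound (14) contains $V(\delta)$ rather than $V(0)$. The next example shows that this distinction is needed.

**Example 1.** Let $N=1$, $n=2$, $\eta\sim\mathcal N(0,I)$, $\Theta=[-2,1]$ and $f_\pi(x,\vartheta)=(\vartheta^2(1+\vartheta),\vartheta)$. Take $\ell_1(x)=\|x\|^2$, let $h_1$ be the first coordinate, and set $\epsilon_1=\frac12$. Then $J=2+\vartheta^2+\vartheta^4(1+\vartheta)^2$. The feasible set is $[-2,-1]\cup\{0\}$, and strict feasibility means $\vartheta<-1$. Hence $V(0)=2$ and $V(0^+)=3$.

The mixture of [1] is exact here, yet every tightening that leaves the problem feasible raises the cost by more than $1$. The suboptimality bound of [1, Thm. 1] and its Corollary 1 thus need an additional hypothesis. The proof there uses that the true optimizer is feasible for the tightened problem, which can fail.

Such risk levels are exceptional. For the sharpest statement we use regularity in the parameter only.

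**Assumption 3.** The set $\Theta$ is a compact box, and $f_\pi$ has a Borel extension to $\mathbb R^n\times U$, where $U$ is a complex neighborhood of $\Theta$. The extension is holomorphic in $\vartheta$, and there is a constant $B$ with $\|f_\pi(x,\vartheta)-f_\pi(x,\vartheta')\|\le B$ for all $x\in\mathbb R^n$ and $\vartheta,\vartheta'\in U$.

For example, $f_\pi=f_0(x)+f_1(x)\vartheta$ qualifies whenever $f_0,f_1$ are Borel and $f_1$ is bounded.

**Corollary 1 (Exponential convergence).** *Let Assumption 1 hold, and let Assumption 2 hold uniformly. Use the design of Theorem 1(iii), and let $\tilde\theta_\delta$ be a feasible point of (11) whose objective is within $\delta$ of the infimum. As $\delta\to0$:*

*(a) If $V(0^+)<\infty$, then $J(\tilde\theta_\delta)\to V(0^+)$.*

*(b) Replace the risk levels by $\epsilon_k+s$. For almost every $s$ for which the shifted problem is feasible, that problem satisfies $0\le J(\tilde\theta_\delta)-V(0)=O(\delta\log(1/\delta))$.*

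*(c) Suppose that Assumption 3 holds, that the $h_k$ do not depend on $\theta$, and that each $\ell_k$ is a function of $x$ plus a function of $\theta_k$ analytic near $\Theta$. If $V(0^+)<\infty$, then $0\le J(\tilde\theta_\delta)-V(0^+)=O(\delta^a)$ for some $a>0$. Moreover, $V(0^+)=V(0)$ for all but finitely many shifts $s$.*

*With a budget of $M$ components, the gaps in (b) and (c) can be made $O(\exp(-cM^{1/n}))$, where $c>0$ depends on the problem.*

*Proof.* When $V(0^+)<\infty$, the program (11) is feasible for small $\delta$. Theorem 1(i) and (iii) give
$$V(0^+)\le J(\tilde\theta_\delta)\le V(\delta)+O(\delta\log(1/\delta)).\tag{15}$$
This proves (a).

Shifting the risk levels translates the argument of $V$. A monotone function is differentiable at almost every point of the interval on which it is finite. For almost every feasible shift we therefore have $V(\delta)=V(0)+O(\delta)$, and (15) gives (b).

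For (c), fix $\theta'\in\Theta^N$. The joint density $\prod_kT_k(x_k,x_{k+1})$ extends holomorphically to $\theta\in U^N$. For real $u$ and complex $v$ with $\|v\|\le B$,
$$|\phi_1(u-v)|\le\phi_1(u)\,e^{B\|u\|+B^2/2}.$$
Apply this to each Gaussian factor, with $u$ equal to the innovation $x_{k+1}-y_{k,j}(x_k)$ under $\theta'$. By (3) the states grow at most linearly in these innovations, and by (4) the costs grow at most quadratically. The integrands defining $J$ and $P_k(h_k\le0)$ thus have integrable majorants, locally uniformly in $\theta$. These functions are consequently real analytic near $\Theta^N$.

It follows that $V$, where finite, is definable in the structure $\mathbb R_{\rm an}$ of restricted analytic functions. A definable function of one variable has finitely many discontinuities, and it approaches any finite one-sided limit at a Hölder rate [19]. Together with (15), this proves (c).

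Finally, by (12), a large budget $M$ allows $\delta=\exp(-c'M^{1/n})$ for some $c'>0$. ∎

### D. Necessary number of components

The mixtures in Theorem 1(iii) approximate the probability of every affine constraint to within $\delta$. We now bound from below the size of mixtures with this property. The class considered includes those of [1] ($\Sigma'=I$), ours ($\Sigma'=\frac12I$) and weighted particles ($\Sigma'=0$).

**Theorem 2 (Lower bound).** *Let $f_\pi(x,\vartheta)=Lx$, $x_0=0$ and $\eta\sim\mathcal N(0,I)$. Assume that $S:=S_N\ge\sqrt2$ and $0<\delta\le(2S)^{-16n}$. Let $Q=\sum_{l=1}^Mw^{(l)}\mathcal N(\mu^{(l)},\Sigma')$ have nonnegative weights, arbitrary means and $0\preceq\Sigma'\preceq I$. If $|Q(H)-P_N(H)|\le\delta$ for every closed half-space $H$, then*
$$M\ge\Big(\frac{S\log(1/\delta)}{18n}\Big)^n.$$

*Proof.* Here $P_N=\mathcal N(0,S^2I)$. Put $\lambda=\log(1/\delta)$, so that $\lambda\ge16n\log(2S)\ge16n$.

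We first compare characteristic functions. Let $\|\omega\|\le\sqrt\lambda/2$, write $\omega=\|\omega\|u$ with $\|u\|=1$, and set $\varrho=S\sqrt{2\lambda}$. The set $\{|u^Tx|\ge\varrho\}$ has $P_N$-mass at most $\delta$, and hence $Q$-mass at most $3\delta$. On $(-\varrho,\varrho]$, integrate by parts against the function $t\mapsto(Q-P_N)(u^Tx\le t)$, whose modulus is at most $\delta$. This gives
$$\Big|\int e^{i\omega^Tx}\,d(Q-P_N)\Big|\le(6+2\varrho\|\omega\|)\,\delta\le2S\lambda\delta.$$

Let $\nu$ be the discrete measure with mass $w^{(l)}$ at $\mu^{(l)}$, and let $\Gamma=\mathcal N(0,S^2I-\Sigma')$. Then $Q-P_N=(\nu-\Gamma)*\mathcal N(0,\Sigma')$. Dividing by $e^{-\omega^T\Sigma'\omega/2}\ge e^{-\lambda/8}$ yields
$$\Big|\int e^{i\omega^Tx}\,d(\nu-\Gamma)\Big|\le2S\lambda e^{-7\lambda/8}\qquad\text{for }\|\omega\|\le\sqrt\lambda/2.\tag{16}$$

Set $K=1+\lfloor S\lambda/(18n)\rfloor$ and $d=(2\pi/S)\sqrt{2n/\lambda}$, and suppose that $M<K^n$. By linear algebra, there is a trigonometric polynomial
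$$g(x)=\sum_{a\in\{0,\dots,K-1\}^n}v_a\,e^{id\,a^Tx},\qquad\sum_a|v_a|^2=1,$$
that vanishes at every $\mu^{(l)}$. The frequencies of $|g|^2$ have norm at most $(K-1)d\sqrt n\le\sqrt\lambda/2$. Since $\int|g|^2d\nu=0$ and $(\sum_a|v_a|)^2\le K^n$, inequality (16) gives
$$\int|g|^2\,d\Gamma\le2S\lambda K^ne^{-7\lambda/8}.$$

We have $K\le S\lambda/n$, $(2S)^n\le e^{\lambda/16}$, and $t\le e^{t/4}$ for $t\ge16$. Hence $K^n$ and $2S\lambda$ are both at most $e^{5\lambda/16}$, and
$$\int|g|^2\,d\Gamma\le e^{-\lambda/4}.\tag{17}$$

On the other hand, the covariance of $\Gamma$ lies between $\frac12S^2I$ and $S^2I$. On the cube $[-\pi/d,\pi/d]^n$ we have $\|x\|^2\le S^2\lambda/8$, so the density of $\Gamma$ there is at least $(2\pi S^2)^{-n/2}e^{-\lambda/8}$. Parseval's identity on this cube gives
$$\int|g|^2\,d\Gamma\ge\Big(\frac{2\pi}d\Big)^n(2\pi S^2)^{-n/2}e^{-\lambda/8}=\Big(\frac\lambda{4\pi n}\Big)^{n/2}e^{-\lambda/8}\ge e^{-\lambda/8}.$$
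This contradicts (17). Therefore $M\ge K^n$. ∎

For this system $\bar D=0$. If in addition $\delta\le1/N$, then $n+\Lambda\le2.2\log(1/\delta)$. By (12), the smallest size $M^*$ of a mixture as in Theorem 2 then satisfies
$$\frac1{18}\cdot\frac{S_N\log(1/\delta)}n\;\le\;(M^*)^{1/n}\;\le\;51\cdot\frac{S_N\log(1/\delta)}n.$$
The restriction on the covariance is essential, since $P_N$ is itself a single wide Gaussian.

## VI. IMPLEMENTATION

Theorem 1 counts components, and so the $NM$ weight variables of (11). Evaluating the integrals (6) is a separate cost, which depends on the regularity of the dynamics.

**Proposition 4 (Certified evaluation of the weights).** *In the setting of Theorem 1(iii), matrices $\underline A_k$ with loss at most $4e^{-\Lambda}$ can be obtained as follows. Implied constants depend on the problem but not on $\delta\le\frac12$.*

*(a) If $f_\pi$ is $L$-Lipschitz in $x$, then $\underline A_k$ has a closed form using $O(\delta^{-n}\log^{n/2}(1/\delta))$ evaluations of $f_\pi$.*

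*(b) Suppose that $f_\pi(\cdot,\vartheta)$ extends holomorphically to a neighborhood of a fixed strip $\|\operatorname{Im}x\|_\infty\le a$, $a>0$, with imaginary part bounded uniformly in $x$ and $\vartheta$. Then $O(\log^{3n/2}(1/\delta))$ evaluations suffice.*

*(c) If Assumption 3 holds and the $\bar x_k$ do not depend on $\theta$, then the entries of $\underline A_k$ can be taken to be polynomials of degree $O(\log(1/\delta))$ in each coordinate of $\theta_k$.*

*Proof.* For (a), put $\zeta=e^{-\Lambda}/(n/2+2)$. Divide $\bar x_k+[-2R,2R]^n$ into $O((R/\zeta)^n)$ equal cubes, on each of which $f_\pi(\cdot,\theta_k)$ differs from its value at the center by at most $\zeta$. For $\|v\|\le\zeta$, Young's inequality gives
$$\phi_{1/2}(u+v)\ge\underline\phi(u):=\pi^{-n/2}e^{-(1+\zeta)(\|u\|^2+\zeta)}.$$

In the definition of $\psi_k$, replace $\phi_{1/2}$ by $\underline\phi$ and $x$ by the center of its cube, and use zero outside the cubes. This gives a piecewise constant $\underline\psi_k\le\psi_k$. Define $\underline A_k$ by (6) with $\underline\psi_k$ in place of $\psi_k$. The Gaussian masses of the cubes are products of differences of $\Phi$.

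The function $\underline\phi$ is a Gaussian density of variance at least $\frac14$, multiplied by $(1+\zeta)^{-n/2}e^{-\zeta(1+\zeta)}\ge1-e^{-\Lambda}$. Extend the sum of the nonnegative differences $\psi_k^{(l)}-\underline\psi_k^{(l)}$ to the whole lattice and apply (2). Inside the cubes this gives
$$\sum_l\big(\psi_k^{(l)}-\underline\psi_k^{(l)}\big)\le1-(1-e^{-\Lambda})\frac{1-\tau}{1+\tau}\le3e^{-\Lambda}.$$
Outside the cubes the sum is at most $1$, and by (1) each component has mass at most $e^{-\Lambda}$ there. The loss is thus at most $4e^{-\Lambda}$.

For (b) and (c), we first reduce to a two-sided approximation. Jensen's inequality, (3) and $R^2=O(\Lambda)$ give $[A_k]_{li}\ge\alpha e^{-C\Lambda}$ for some constant $C$. Suppose that $\tilde A_k$ approximates $A_k$ entrywise to within $E=\alpha e^{-(C+1)\Lambda}$, and obtain $\underline A_k$ by subtracting $E$ from each entry of $\tilde A_k$. Then
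$$(1-2e^{-\Lambda})A_k\le\underline A_k\le A_k.$$
The columns of $A_k$ sum to at most $1$, so the loss is at most $2e^{-\Lambda}$. It therefore suffices to approximate $A_k/\alpha$ to within $e^{-(C+1)\Lambda}$.

In case (b), we have $|\phi_{1/2}(u+iv)|=\phi_{1/2}(u)e^{\|v\|^2}$. On the strip, the integrand of $[A_k]_{li}/\alpha$ is thus bounded by a constant times $\phi_{1/2}(\operatorname{Re}x-\mu_k^{(i)})$. Shifting contours bounds its Fourier transform by $O(e^{-a\|\omega\|_1})$. By Poisson summation, the trapezoidal rule with step $d$ has error $O(e^{-2\pi a/d})$, as in [20].

Take $1/d$ to be a large multiple of $\Lambda$. Discard the nodes farther from $\bar x_k$ than a large multiple of $\sqrt\Lambda$, which the Gaussian bound permits. This leaves $O(\Lambda^{3n/2})$ nodes, shared by all entries.

In case (c), the entries of $A_k/\alpha$ are holomorphic in $\theta_k\in U$ and bounded by $\pi^{-n/2}e^{B^2}$. Their tensor Chebyshev expansions on $\Theta$ therefore converge at a common geometric rate [21], and degree $O(\Lambda)$ suffices. ∎

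In case (c) with $\bar x_k=0$, one polynomial matrix serves all stages and all initial states with $\|x_0\|\le D_0$. Its coefficients can be computed offline. We do not bound that offline cost.

**Remark 2.** The exponent in (a) cannot be improved by a deterministic method that accesses Lipschitz dynamics only through $m$ point evaluations. The argument is the classical one of fooling functions [22].

Take $N=2$, $x_0=0$ and $\eta\sim\mathcal N(0,I)$. Let $\mathcal Z$ consist of the origin and the points queried when $f_\pi\equiv0$. The method cannot distinguish this system from $f_\pi(x)=\min\{1,\operatorname{dist}(x,\mathcal Z)\}\,e_1$, where $e_1$ is the first unit vector. A volume bound gives $\operatorname{dist}(\xi,\mathcal Z)\ge c_nm^{-1/n}$ with probability at least $\frac12$. The two values of $\mathbb P(e_1^Tx_2\le0)$ therefore differ by at least $c_n'm^{-1/n}$, and accuracy $\delta$ requires $m=\Omega(\delta^{-n})$.

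In [1], every evaluation point produces a mixture component. That scheme thus needs $\Omega(\delta^{-n})$ components in the worst case, whereas (7) separates the number of components from the number of evaluations.

## VII. CONCLUSION AND FUTURE WORK

For Gaussian mixture noise with a common covariance, propagating a minorant of the state density gives an SNMPC reformulation that is safe at every mixture size. Under growth conditions weaker than the hypotheses of [1], polylogarithmically many components suffice to compete with policies that have a small risk margin. For the linear systems and mixtures of Theorem 2, and small $\delta$, this size is optimal up to a universal factor per dimension.

The guarantees are open-loop, and the optimality statements concern global solutions of a generally nonconvex program. The size remains exponential in the state dimension, the constants are not optimized, and we have not tested the method numerically. Open questions include closed-loop guarantees and the savings available from components with different covariances.
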